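# On the convergence of instance-independent generalized hill climbing algorithms without reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized hill climbing (GHC) algorithms can converge to a global optimum even when the neighborhood function is not reversible, provided that their acceptance probabilities suit the instance. This paper asks what is possible when the instance is unknown. The acceptance probabilities may depend on the step and on the current and candidate objective function values. A necessary and sufficient condition is given for convergence in probability on every finite instance that has fixed generation probabilities and in which an optimum can be reached from every solution. Simulated annealing with a suitable value-dependent temperature meets this condition. No rule that sees only the change in objective function value does.

The best worst-case rate is also determined. Suppose that the objective function takes values in $\{0,\dots,h+1\}$, and that every non-optimal solution can be improved by a walk with at most $d$ uphill moves, with $h$ and $d$ known. The probability that the current solution is not optimal then has optimal decay exponent $1/(dh)$. The exponent falls to $1/(d+d^2+\dots+d^h)$ if the acceptance probabilities are nonincreasing in time, or if the inner loops are long. An exact formula covers the intermediate inner loop lengths. Tailoring the rule to the neighborhood function does not improve these worst-case exponents.

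*Keywords:* Hill climbing algorithms; Simulated annealing; Non-reversible Markov chains; Convergence rate; Local search; Discrete optimization

## 1. Introduction

Hard discrete optimization problems are often attacked by moving repeatedly from a current solution to one of its neighbors. A search that never accepts a worse neighbor can stall at a local optimum, so stochastic methods accept such *uphill* moves with a small probability. In a *generalized hill climbing* (GHC) algorithm [12], a move is accepted when a non-negative random variable is at least as large as the increase in objective function value. Simulated annealing and threshold accepting arise from particular distributions for this variable.

The classical convergence theory assumes that moves can be undone. Hajek's criterion for simulated annealing [10] requires *weak reversibility*: if one solution can be reached from another without exceeding a given value, then so can the second from the first. Without this property, the results of Tsitsiklis [16], Connors and Kumar [6], Trouvé [15] and Catoni [3] still describe where an annealing chain concentrates. However, the limiting solutions minimize a *virtual energy*, and whether they are optimal has to be checked separately (see [9] for recent examples). The difficulty occurs in practice. Kolonko [13] shows that simulated annealing can converge to a suboptimal schedule under the standard job shop neighborhood.

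Johnson and Jacobson [12], following Anily and Federgruen [1], give sufficient conditions for GHC convergence that need neither reversibility nor exponential acceptance probabilities. In their first example, uphill moves are accepted with probability $1/k^2$ at the global optimum, and with probability of order $1/k$ at the other local optima. This algorithm must be told which solution is optimal. Section 4.2 shows that their conditions cannot hold on all instances for any rule that sees only objective function values. This suggests a question that does not appear to have been studied. *Can one GHC algorithm, told nothing about the instance, converge on all non-reversible instances, and if so, how fast?*

This paper answers both parts for finite instances with fixed generation probabilities, in which an optimum can be reached from every solution. Convergence refers to the current solution.

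The first contribution is a necessary and sufficient condition for a rule based on objective function values to converge on all such instances. It places no monotonicity or regularity assumption on the schedule, and it is met by an explicit rule.

The second contribution is the exact worst-case rate when there are $h+2$ possible objective function values and at most $d$ uphill moves are needed for an improvement. On symmetric neighborhoods, classical estimates [3,4] give simulated annealing every exponent below $1/h$, whatever the value of $d$. Without reversibility, the optimal exponent is shown to be $1/(dh)$. For $d\ge2$, monotone schedules achieve only an exponent that is exponentially small in $h$. The same is true of every schedule whose $k$th inner loop has $k$ steps.

Several ingredients have precedents. Temperatures that depend on the current objective function value appear in [2,5,7], where they serve to accelerate the search. Balancing the probability flow across a cut underlies [6], and the estimate of that flow in Lemma 3.1 is in the same spirit. Nested repetition of blocks is a standard device for probabilistic automata [8]. Exponents that multiply from one level to the next also occur in concurrent reachability games [11]. The proofs given here use none of these results.

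Section 2 introduces the notation. Section 3 states the convergence criterion and the optimal rates. Section 4 gives examples, and Section 5 discusses consequences and limitations. The proofs are collected in the appendices.

## 2. Definitions and notation

An *instance* is a triple $(\Omega,c,g)$, where $\Omega$ is a finite solution space, $c:\Omega\to[0,\infty)$ is an objective function, and $g$ is a stochastic matrix of generation probabilities that does not change with time. The neighborhood of $i$ is $\eta(i)=\{j:g_{i,j}>0\}$, and it may contain $i$. Let $G$ be the set of solutions with the least value $c_{\rm opt}$. Let $\nu=|\Omega|$, and let $\gamma$ be the least positive entry of $g$.

A *move* $i\to j$, with $j\in\eta(i)$, is *uphill* if $c_j>c_i$. A *walk* is a sequence of consecutive moves. An instance is *accessible* if a walk leads from every solution to $G$. It is *irreducible* if a walk leads from every solution to every other.

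Steps are numbered $t=1,2,\dots$ consecutively across all inner loops, and step $t$ takes $X_t$ to $X_{t+1}$. At $X_t=i$, a GHC algorithm generates a candidate $j$ with probability $g_{i,j}$. It then draws a fresh non-negative random variable $R$, and accepts $j$ if $R\ge c_j-c_i$. Moves that are not uphill are therefore always accepted, while an uphill move can be given any acceptance probability.

**Definition 2.1.** A *local rule* for $(\Omega,g)$ is a family of numbers $a_t(i,j;u,v)\in[0,1]$, with $a_t(i,j;u,v)=1$ for $v\le u$. It acts on any objective function through

$$\Pr(X_{t+1}=j\mid X_t=i)=g_{i,j}\,a_t(i,j;c_i,c_j),\qquad j\ne i. \tag{1}$$

A *value rule* is a family $a_t(u,v)$ of this kind that does not depend on $i$, $j$, $\Omega$ or $g$.

A local rule may exploit everything about the instance except the values of solutions other than $i$ and $j$. A value rule can be run on every instance.

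**Definition 2.2.** The *error* of a rule on an instance is

$$e_t=\max_{i\in\Omega}\Pr(X_t\notin G\mid X_1=i).$$

The rule *converges* if $e_t\to0$. A value rule is *universal* if it converges on every accessible instance.

The next definition measures how readily a rule passes through a given sequence of values when delays are allowed but penalized.

**Definition 2.3.** A *profile* is a sequence $w=(w_0,\dots,w_n)$ of non-negative numbers, $n\ge1$, with $w_0=\min_m w_m$. A *timetable* is a sequence of steps $t_1<\dots<t_n$, and its *span* is $t_n-t_1$. For $0<\lambda\le1/4$, the *escape weight* of $w$ at step $t$ is

$$b_t(w,\lambda)=\sum_{t=t_1<\dots<t_n}\lambda^{t_n-t_1}\prod_{m=1}^n a_{t_m}(w_{m-1},w_m). \tag{2}$$

At most $2^r$ timetables have a given first step and span $r$. Hence, for all $t$ and $s$,

$$\sum_{t=t_1<\dots<t_n}\lambda^{t_n-t_1}\le\sum_{r\ge0}2^{-r}=2,\qquad \sum_{\substack{t_1<\dots<t_n\\ t_1\le s<t_n}}\lambda^{t_n-t_1}\le\sum_{r\ge0}r2^{-r}=2. \tag{3}$$

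In particular, $b_t\le2$. One family of instances supplies the necessity proofs and the lower bounds.

**Definition 2.4.** The network $\Gamma(n,\lambda)$ has two *arms*, $x_0,\dots,x_n$ and $y_0,\dots,y_n$. Write $x_{n+1}=y_0$ and $y_{n+1}=x_0$. From $x_m$, the *forward* candidate $x_{m+1}$ is generated with probability $\lambda$, and the *backward* candidate $x_0$ with probability $1-\lambda$. From $y_m$, the candidates $y_{m+1}$ and $y_0$ are generated with the same probabilities.

Given a profile $w$, values $0\le u<w_0\le v$, and an index $0\le J<n$, the *test instance* on this network has

$$c(x_m)=u\ \ (m\le J),\qquad c(x_m)=v\ \ (J<m\le n),\qquad c(y_m)=w_m.$$

Test instances are irreducible, and $G=\{x_0,\dots,x_J\}$. Their only uphill moves are $x_J\to x_{J+1}$ and the moves $y_{m-1}\to y_m$ with $w_m>w_{m-1}$. For a local rule on a test instance, the $m$th factor in (2) is read as $a_{t_m}(y_{m-1},y_m;w_{m-1},w_m)$.

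Rates of convergence are studied for the following instances and schedules.

**Definition 2.5.** For integers $h,d\ge1$, the class $\mathcal I(h,d)$ consists of the instances with values in $\{0,1,\dots,h+1\}$ in which, from every non-optimal solution, some walk with at most $d$ uphill moves leads to a strictly better solution.

**Definition 2.6.** A rule is *monotone* if each acceptance probability is nonincreasing in $t$. A rule has *inner loops of order* $\theta\in[0,1]$ if the steps can be divided into finite intervals, on each of which the rule is constant, so that the length $M(t)$ of the interval containing $t$ satisfies

$$\liminf_{t\to\infty}\frac{\ln M(t)}{\ln t}\ge\theta.$$

Every rule has inner loops of order $0$. A rule whose $k$th inner loop has $k$ steps has inner loops of order $1/2$.

## 3. Convergence criterion and optimal rates

Lemma 3.1 shows that a small error on a test instance forces departures from the optimum to be rare compared with escapes along the other arm.

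**Lemma 3.1.** *Run a local rule on a test instance. Let $a_t$ be the acceptance probability of $x_J\to x_{J+1}$ at step $t$, and let $b_t=b_t(w,\lambda)$.*

(i) *For any initial distribution and any $n<s\le s'$, if $\bar e=\sup_{t\ge s-n}\Pr(X_t\notin G)\le1/2$, then*

$$\sum_{t=s}^{s'}a_t\le C\,\bar e\,\Big(1+\sum_{t=s}^{s'}b_t\Big),\qquad C=4(2n+1)\lambda^{-n-1}.$$

(ii) *If $\sum_t b_t<\infty$, then the rule does not converge.*

**Proof.** See Appendix 1.

Theorem 3.1 shows that these two obstructions are the only ones.

**Theorem 3.1.** *For a value rule, the following are equivalent.*

(i) *The rule is universal.*

(ii) *The rule converges on every irreducible instance with at most two neighbors per solution.*

(iii) *For every profile $w$, all $0\le u<w_0\le v$, and all $0<\lambda\le1/4$,*

$$\text{(A)}\quad\sum_{t=1}^\infty b_t(w,\lambda)=\infty,\qquad\qquad \text{(B)}\quad\lim_{s\to\infty}\ \sup_{s'\ge s}\ \frac{\sum_{t=s}^{s'}a_t(u,v)}{1+\sum_{t=s}^{s'}b_t(w,\lambda)}=0 .$$

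**Proof.** See Appendix 2.

Condition (B) says that a *single* uphill move from the value $u$ must eventually be rarer than *any finite sequence* of uphill moves from higher values. Corollary 3.1 shows that this is compatible with (A).

**Corollary 3.1.** *The value rule*

$$a_t(u,v)=\exp\big(-(v-u)(\ln t)^{1/(2+u)}\big),\qquad 0\le u<v, \tag{4}$$

*is universal.*

**Proof.** See Appendix 3.

Rule (4) is simulated annealing at the temperature $(\ln t)^{-1/(2+u)}$, where $u$ is the current value. Corollary 3.2 shows that some dependence on $u$ is unavoidable, and that universality rules out a polynomial rate.

**Corollary 3.2.**

(i) *There is an irreducible instance with four solutions on which no rule of the form $a_t(u,v)=f_t(v-u)$ converges.*

(ii) *Consider the instance with two solutions, of values $0<u<v$, each the only neighbor of the other. No universal rule has $e_t=O(t^{-\alpha})$ on this instance for any $\alpha>0$.*

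**Proof.** See Appendix 3.

In [12], each inner loop is run to equilibrium, and convergence refers to the resulting stationary distributions. Theorem 3.2 gives the criterion for this mode of convergence.

**Theorem 3.2.** *Let a value rule use acceptance probabilities $a^{(k)}(u,v)>0$ in its $k$th inner loop, and let $\pi(k)$ be the corresponding stationary distribution. Then $\sum_{i\in G}\pi_i(k)\to1$ on every irreducible instance if and only if*

$$\lim_{k\to\infty}\frac{a^{(k)}(u,v)}{a^{(k)}(u',v')^N}=0\qquad\text{for all }0\le u<v,\quad u<u'<v',\quad N\ge1. \tag{5}$$

**Proof.** See Appendix 4.

Polynomial rates become possible on $\mathcal I(h,d)$. For $0\le\theta\le1$, define $\alpha_\theta$ as the unique positive root of

$$\sum_{j=1}^h\min\{d^{\,j}\alpha,\ d\alpha+(d-1)\theta\}=1. \tag{6}$$

The root is unique because the left side increases strictly and continuously from $0$ to $\infty$. Two cases are explicit:

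$$\alpha_0=\frac1{dh},\qquad\qquad \alpha_\theta=\frac1{d+d^2+\dots+d^h}\quad\text{for }\theta\ge 1/d. \tag{7}$$

To verify the second, let $\rho=d+\dots+d^h$. Then $d^{\,j}-d\le(d-1)\rho/d$ for $j\le h$, so at $\alpha=1/\rho$ every minimum in (6) equals its first entry.

Theorem 3.3 attains the exponent $\alpha_\theta$.

**Theorem 3.3.** *For all $h,d\ge1$ and $\theta\in[0,1]$, there is a value rule with inner loops of order $\theta$ such that*

$$e_t=O\big(t^{-\alpha_\theta}\ln^4t\big)$$

*on every instance of $\mathcal I(h,d)$. The rule depends only on $h$, $d$ and $\theta$, while the implied constant depends on the instance. For $\theta=1$, the rule is monotone.*

**Proof.** See Appendix 5.

Theorem 3.4 shows that no larger exponent is possible, even for a rule designed for one known network with $4d$ solutions.

**Theorem 3.4.** *Consider a local rule for $\Gamma(2d-1,1/4)$ that has inner loops of order $\theta$, and let $\alpha>\alpha_\theta$. Then the bound $e_t=O(t^{-\alpha})$ fails on some instance of $\mathcal I(h,d)$ on this network. The same holds for every monotone local rule and every $\alpha>\alpha_1$.*

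**Proof.** See Appendix 6.

Together, the two theorems identify the optimal worst-case exponent on $\mathcal I(h,d)$. It is $1/(dh)$ for unrestricted rules, $\alpha_\theta$ for rules with inner loops of order $\theta$, and $1/(d+\dots+d^h)$ for monotone rules.

## 4. Illustrative examples

Section 4.1 compares rule (4) with simulated annealing, and Section 4.2 relates the results to the conditions of [12]. Section 4.3 treats the job shop, and Section 4.4 evaluates (6).

### 4.1. A directed cycle

Let three solutions, with values $0$, $1$ and $3$, form a directed cycle in this order. For fixed acceptance probabilities, the stationary weight of a solution is proportional to the reciprocal of the probability of leaving it.

Simulated annealing at inverse temperature $\beta$ gives the weights $(e^\beta,e^{2\beta},1)$, which concentrate on the wrong solution. The probabilities in (4) give

$$\big(\exp((\ln t)^{1/2}),\ \exp(2(\ln t)^{1/3}),\ 1\big),$$

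which concentrate on the optimum. The first weight exceeds the second only when $\ln t>64$, so the guarantee is purely asymptotic.

### 4.2. The path conditions of Johnson and Jacobson

Condition (e) of [12] requires the least positive probability of a path from a non-global local optimum to have a divergent sum over $k$. Condition (f) requires the largest probability of a path from a global optimum to a non-global local optimum to have a convergent sum.

Place three solutions on a line, with neighbors generated uniformly. For the values $(0,3,1)$, condition (e) forces $\sum_k a^{(k)}(1,3)=\infty$. For the values $(1,3,2)$, condition (f) forces $\sum_k a^{(k)}(1,3)<\infty$. No value rule with positive acceptance probabilities satisfies both conditions on both instances. Universal rules therefore cannot be obtained from those conditions.

### 4.3. Job shop scheduling

The neighborhood of van Laarhoven, Aarts and Lenstra [14] reverses two consecutive operations that share a machine and lie on a longest path of the schedule. It is not symmetric, and in general it is not irreducible. It is proved in [14] that an optimal schedule can be reached from every schedule.

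Choose any fixed positive generation probabilities on this neighborhood, and add a loop at each schedule that has no neighbor. The resulting instance is accessible. By Corollary 3.1, rule (4) converges on every job shop instance, although simulated annealing does not [13].

### 4.4. The cost of long inner loops

For $h=5$ and $d=2$, equation (6) gives the following exponents.

| Order $\theta$ of the inner loops | $0$ | $1/10$ | $1/4$ | $\ge 15/31$ |
|---|---|---|---|---|
| Optimal exponent $\alpha_\theta$ | $1/10$ | $3/50$ | $1/36$ | $1/62$ |

The two extremes have a simple explanation. Suppose that the target error is $\varepsilon$. A monotone rule must make one move from the value $u$ rarer, by a factor $\varepsilon$, than $d$ moves from the value $u+1$. Its exponents therefore multiply by about $d$ from one value to the next.

An oscillating rule can instead allow uphill moves from $u$ only in short bursts. Between bursts, it lets the probability that has escaped return. The $d$ moves of an escape can all fall within one burst, so the rule pays for the rarity of the burst only once, and the exponents add. Long inner loops prevent the bursts from being short.

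## 5. Implications and conclusions

This paper shows that a GHC algorithm needs neither reversibility nor knowledge of the instance in order to converge. On finite accessible instances with fixed generation probabilities, it suffices to let the acceptance probability depend on the current objective function value. Theorem 3.1 characterizes the value rules that succeed. By Corollary 3.2, no schedule for simulated annealing or threshold accepting is among them.

Irreversibility does reduce the rate of convergence. On $\mathcal I(h,d)$, the exponent $1/h$ available on symmetric neighborhoods is divided by $d$. For $d\ge2$, two familiar design choices make the loss exponential in $h$: decreasing the acceptance probabilities monotonically, and using inner loops as long as $t^{1/d}$. For $d,h\ge2$, every rule that attains the optimal exponent must raise some acceptance probabilities again after lowering them.

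The results concern the current solution at all large times. They do not address the best solution visited, or schedules designed for one stopping time. The lower bounds use the facts that the algorithm has no memory and never rejects an improvement. The constants depend on the instance and can be very large. The rules of Theorem 3.3 also set some acceptance probabilities to zero.

It remains open how the exponents change when a rule may inspect the values of all neighbors of the current solution.

## Appendix 1. Proof of Lemma 3.1

Call the move $x_n\to y_0$ an *entry*. Call a passage from $y_0$ to $y_n$ that does not return to $y_0$ an *ascent*. Backward candidates are always accepted. Hence an ascent whose moves occur at steps $t_1<\dots<t_n$ needs a forward candidate at every step from $t_1$ to $t_n$. Summing over timetables gives

$$\Pr(\text{an ascent begins at step }t\mid X_t=y_0)\le b_t. \tag{8}$$

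(i) Let $s\le t\le s'$. With probability at least $1/2$, $X_{t-J-1}\in G$. In that case, one backward candidate followed by $J$ forward candidates gives $X_t=x_J$. An accepted forward candidate at step $t$, followed by $n-J$ further forward candidates, then produces an entry at step $t+n-J$.

This entry therefore has probability at least $\frac12(1-\lambda)\lambda^{n+1}a_t$. It follows that the expected number $E$ of entries during steps $s,\dots,s'+n$ satisfies

$$E\ge\tfrac14\lambda^{n+1}\sum_{t=s}^{s'}a_t.$$

Each of these entries begins a stay in the $y$-arm. At most one such stay is still in progress at time $s'+n+1$, and this event has probability at most $\bar e$. Each of the other stays contains an ascent that begins at a step in $[s,s'+n]$. Since $\Pr(X_t=y_0)\le\bar e$ and $b_t\le2$, (8) gives

$$E\le\bar e+\bar e\sum_{t=s}^{s'+n}b_t\le\bar e\Big(1+2n+\sum_{t=s}^{s'}b_t\Big).$$

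The two bounds on $E$ prove (i).

(ii) Choose $s$ with $\sum_{t\ge s}b_t\le1/2$, and start at $y_0$. With probability at least $(1-\lambda)^{s-1}$, the chain stays at $y_0$ until time $s$. By (8), it then has conditional probability at least $1/2$ of never making an ascent, and hence of never reaching $G$. □

## Appendix 2. Proof of Theorem 3.1

Clearly (i) implies (ii). If (ii) holds, apply Lemma 3.1 to the test instance with $J=0$. Part (ii) of the lemma gives (A). Part (i) gives (B), because $\bar e\to0$ as $s\to\infty$.

Now assume (iii), and fix an accessible instance with $G\ne\Omega$. The profile $(v,v)$ has $b_t=1$, so (B) with $s'=s$ shows that $a_t(u,v)\to0$ whenever $u<v$. Choose $s_0$ so that, from step $s_0$ on, every uphill move of the instance is accepted with probability at most $1/2$.

For each $i\notin G$, fix a shortest walk from $i$ to $G$, and list in order the values of its non-optimal solutions. Let $w_0$ be the least non-optimal value of the instance. Let $w=(w_0,\dots,w_n)$ consist of $w_0$ followed by all these lists. Put $\mu=\gamma/2$, $\lambda=\mu/4$, and $b_t=b_t(w,\lambda)$.

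*Step 1: one timetable.* Let $s_0\le t_1<\dots<t_n$ and $i\notin G$. The claim is that

$$\Pr(\text{the chain visits }G\text{ by time }t_n+2\mid X_{t_1}=i)\ \ge\ \mu^{\,t_n-t_1+2}\prod_{m=1}^na_{t_m}(w_{m-1},w_m). \tag{9}$$

Let the walk from $i$ be $z_0,\dots,z_p,z_{p+1}$, and let its list be $w_q,\dots,w_{q+p}$. Assign the step $t_{q+l}$ to the move $z_{l-1}\to z_l$ for $1\le l\le p$. Assign the step $t_n+1$ to the last move, which is not uphill.

Consider the trajectory that always generates the next solution of the walk. It makes each move that is not uphill at once. It rejects each uphill move until the assigned step, and then accepts it. By induction, every move is made no later than its assigned step, so the trajectory uses at most $t_n-t_1+2$ steps.

A step at which an uphill move is accepted has probability at least $\gamma$ times the corresponding factor in (9). Every other step has probability at least $\gamma/2$. The unused factors in (9) are at most one, which proves the claim.

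*Step 2: many timetables.* Let $s_0\le s\le s'$, and let $Q$ be the probability that the chain avoids $G$ at all times in $[s,s'+2]$. Let $p(t,r)$ be the largest product in (9) over timetables with first step $t$ and span $r$, with $p(t,r)=0$ if there are none.

Fix $r$, and let $t$ range over one residue class modulo $r+2$ within $[s,s'-r]$. The intervals of steps $[t,t+r+1]$ are disjoint. Hence (9) and the Markov property give $Q\le\exp(-\mu^{r+2}\sum_tp(t,r))$. If $Q>0$, adding over the $r+2$ classes yields

$$\sum_{t=s}^{s'-r}p(t,r)\le(r+2)\,\mu^{-r-2}\ln(1/Q).$$

By (3), the timetables that end after $s'$ contribute at most $2$ to $\sum_{t=s}^{s'}b_t$. Therefore

$$\sum_{t=s}^{s'}b_t\le2+\sum_{r\ge0}(2\lambda)^r(r+2)\mu^{-r-2}\ln(1/Q)=2+6\mu^{-2}\ln(1/Q).$$

*Step 3: the error.* If $X_{s'+2}\notin G$, then the chain has either avoided $G$ throughout $[s,s'+2]$, or left $G$ at a step in $[s,s'+1]$. Hence

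$$e_{s'+2}\le\exp\Big(-\frac{\mu^2}6\Big(\sum_{t=s}^{s'}b_t-2\Big)\Big)+\sum_v\sum_{t=s}^{s'+1}a_t(c_{\rm opt},v), \tag{10}$$

where $v$ ranges over the non-optimal values of the instance. Each such $v$ satisfies $c_{\rm opt}<w_0\le v$.

Fix $K>2$. For large $s'$, let $s$ be the largest integer with $\sum_{t=s}^{s'}b_t\ge K$. By (A), this integer exists and tends to infinity with $s'$. Since $b_t\le2$, the sum $\sum_{t=s}^{s'+1}b_t$ is at most $K+4$. Condition (B) then shows that the last term of (10) tends to zero.

Thus $\limsup_te_t\le\exp(-\mu^2(K-2)/6)$. Letting $K\to\infty$ proves (i). □

## Appendix 3. Proofs of Corollaries 3.1 and 3.2

For rule (4), keep only the timetable $t,t+1,\dots,t+n-1$ in (2). All entries of $w$ are at least $w_0$. Hence there is a constant $C$, depending on $w$, such that for $t\ge2$,

$$b_t(w,\lambda)\ge\lambda^{n-1}\exp\big(-C(\ln(t+n))^{1/(2+w_0)}\big).$$

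The right side is $t^{-o(1)}$, which gives (A). If $u<w_0$, then $1/(2+u)>1/(2+w_0)$, so $a_t(u,v)/b_t(w,\lambda)\to0$. This gives (B), and proves Corollary 3.1.

For Corollary 3.2(i), use the test instance on $\Gamma(1,1/4)$ with $u=0$, $v=1$, $w=(1,2)$ and $J=0$. Here $a_t=b_t=f_t(1)$. If the rule converges, then $\sum_tf_t(1)=\infty$ by Lemma 3.1(ii). Letting $s'\to\infty$ in Lemma 3.1(i) then gives $1\le C\bar e$ for all large $s$. This contradicts $\bar e\to0$.

For Corollary 3.2(ii), the two-solution instance has $e_{t+1}\ge(1-e_t)a_t(u,v)$. Thus $e_t=O(t^{-\alpha})$ implies $a_t(u,v)=O(t^{-\alpha})$. Let $w$ consist of $N>1/\alpha$ copies of the pair $u,v$. By (3), $b_t(w,\lambda)=O(t^{-N\alpha})$, which violates (A). □

## Appendix 4. Proof of Theorem 3.2

Write $\varepsilon_k=1-\sum_{i\in G}\pi_i(k)$.

For necessity, let $w$ consist of $\min\{u',v\}$ followed by $N$ copies of the pair $u',v'$. On the corresponding test instance, with $J=0$ and $\lambda=1/4$, run the constant rule $a^{(k)}$ from the initial distribution $\pi(k)$. Then $\bar e=\varepsilon_k$, which is at most $1/2$ for large $k$. By (3), $b_t\le2a^{(k)}(u',v')^N$.

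Divide the inequality of Lemma 3.1(i) by $s'-s+1$, and let $s'\to\infty$. This gives

$$a^{(k)}(u,v)\le2C\varepsilon_k\,a^{(k)}(u',v')^N,$$

and (5) follows.

For sufficiency, fix an irreducible instance with $G\neq\Omega$. Let $\underline a_k$ be the least of $1$ and the numbers $a^{(k)}(u',v')$, over the non-optimal values $u'<v'$ of the instance. By following shortest walks, the stationary chain enters $G$ during its first $\nu$ steps with probability at least $\varepsilon_k(\gamma\underline a_k)^\nu$.

In stationarity, the probability of entering $G$ at a given step equals that of leaving $G$. Hence

$$\varepsilon_k(\gamma\underline a_k)^\nu\le\nu\max_v a^{(k)}(c_{\rm opt},v),$$

where $v$ ranges over the non-optimal values. Condition (5) gives $\varepsilon_k\to0$. □

## Appendix 5. Proof of Theorem 3.3

For parameters $\alpha>0$ and $\theta\ge0$, define

$$\psi(h+1)=0,\qquad\psi(u)=\alpha+\min\{\theta,\ d\psi(u+1)\},\qquad\chi(u)=\alpha+(d-1)\psi(u) \tag{11}$$

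for $1\le u\le h$. Induction on $j=1,\dots,h$ gives

$$\psi(h+1-j)=\min\{(1+d+\dots+d^{\,j-1})\alpha,\ \alpha+\theta\},\qquad \chi(h+1-j)=\min\{d^{\,j}\alpha,\ d\alpha+(d-1)\theta\}. \tag{12}$$

Thus $\psi$ is nonincreasing, and $\sum_{u=1}^h\chi(u)$ is the left side of (6).

In this appendix $\alpha=\alpha_\theta$, so $\sum_u\chi(u)=1$ and $h\alpha\le1$. Let $u_0$ be the least $u\in\{1,\dots,h\}$ with $d\psi(u+1)\le\theta$. Then

$$\begin{aligned}\psi(u)&=\alpha+d\psi(u+1),&\chi(u)&=d\psi(u)-d\psi(u+1)&&(u_0\le u\le h),\\ \psi(u)&=\alpha+\theta,&\chi(u)&=d\psi(u)-\theta&&(1\le u<u_0).\end{aligned} \tag{13}$$

In particular,

$$d\psi(u_0)+\sum_{u<u_0}\chi(u)=1.$$

Also $d\psi(u_0)\ge\theta$. This follows from the minimality of $u_0$ when $u_0>1$, and from $d\psi(1)=1$ when $u_0=1$.

*The rule.* The rule runs in stages $\sigma=1,2,\dots$. In stage $\sigma$, put $T=2^\sigma$ and $\ell=\sigma^2$. For $1\le u\le u_0$, *mode* $u$ accepts an uphill move from the value $z$ with probability $T^{-\psi(z)}$ if $z\ge u$, and rejects it if $z<u$. Define the following blocks of steps.

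- $W_{u_0}$ is one inner loop of $\lceil\ell T^{d\psi(u_0)}\rceil$ steps in mode $u_0$.
- For $1\le u<u_0$, $V_u$ is one inner loop of $M=\lceil\ell T^\theta\rceil$ steps in mode $u$.
- For $1\le u<u_0$, $W_u$ consists of $\lceil\ell T^{\chi(u)}\rceil$ repetitions of $W_{u+1}$ followed by $V_u$.

Stage $\sigma$ is the block $W_1$. Since $V_u$ is no longer than $W_{u_0}$, the length of the stage lies between $T$ and $(4\ell)^hT$. Hence every step $t$ of a stage $\sigma\ge2$ satisfies

$$T/2\le t\le2(4\ell)^hT. \tag{14}$$

Each inner loop has at least $T^\theta$ steps, so the rule has inner loops of order $\theta$. If $\theta=1$, then (7) and (12) give $d\psi(2)\le1$, so $u_0=1$. In that case only mode $1$ is used, and the rule is monotone.

Fix an instance of $\mathcal I(h,d)$ with $G\ne\Omega$, and let $S_u=\{i:c_i\le u\}$. Below, $\sigma$ is large, and $\kappa$ denotes a positive constant that depends on the instance and may change from line to line. Two facts are used repeatedly.

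(F1) For $1\le u\le h$, a step in any mode leads from $S_u$ to its complement with probability at most $T^{-\psi(u)}$. A step in mode $u'$ cannot leave $S_u$ if $0\le u<u'$.

(F2) In any mode $u'\le u$, a chain at a non-optimal solution of value $u$ reaches $S_{u-1}$ within $\nu$ steps with probability at least $\gamma^\nu T^{-d\psi(u)}$.

Fact (F1) holds because $\psi$ is nonincreasing. For (F2), take the walk of Definition 2.5, stop it at its first better solution, and delete its cycles. Its uphill moves number at most $d$, and they start from values at least $u$. If $u=h+1$, there are none.

*Step 1: values at least $u_0$.* Let $u_0\le u\le h+1$ and $u>c_{\rm opt}$. The claim is that, in any fixed mode, the expected time to reach $S_{u-1}$ is $O(T^{d\psi(u)})$ from every solution.

For $u=h+1$, this follows from (F2). Let $u\le h$, and assume the claim for $u+1$. The chain first reaches $S_u$ in expected time $O(T^{d\psi(u+1)})$. From a solution of value $u$, let a *trial* consist of $\nu$ steps, continued if necessary until the chain is again in $S_u$. By (F1) and (13), the expected length of a trial is at most

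$$\nu+\nu T^{-\psi(u)}\,O(T^{d\psi(u+1)})=O(1).$$

By (F2), each trial visits $S_{u-1}$ with probability at least $\gamma^\nu T^{-d\psi(u)}$. A trial that fails to do so ends at a solution of value $u$. The expected number of trials is thus $O(T^{d\psi(u)})$, and the claim follows from the strong Markov property.

Now apply Markov's inequality on successive intervals, each about twice as long as this bound on the expected time. For every starting solution,

$$\Pr\big(S_{u-1}\text{ is avoided for }\lceil\ell T^{d\psi(u)}\rceil\text{ steps}\big)\le e^{-\kappa\ell}. \tag{15}$$

Since $\ell=\sigma^2$, the right side is $o(1/T)$.

*Step 2: values below $u_0$.* Let $c_{\rm opt}<u\le u_0$. The claim is that, from any solution, the block $W_u$ ends in $S_{u-1}$ with probability at least $1-e^{-\kappa\ell}$.

By (F1), the set $S_{u-1}$ cannot be left during $W_u$. The case $u=u_0$ is therefore (15). Let $u<u_0$, and assume the claim for $u+1$. In each repetition, whatever the past, $V_u$ starts in $S_u$ with probability at least $1/2$.

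Suppose that $V_u$ starts at a solution of value $u$, and let $q$ be the probability that it ends in $S_{u-1}$. By (F1) and (13), the probability of leaving $S_u$ during $V_u$ is at most

$$MT^{-\psi(u)}\le2\ell T^{-\alpha}\le1/4.$$

Hence, at each time in $V_u$, the current value equals $u$ with probability at least $3/4-q$.

Take $\lfloor M/\nu\rfloor$ disjoint intervals of $\nu$ steps in $V_u$. The chain can pass from the value $u$ into $S_{u-1}$ in at most one of them. Therefore (F2) gives

$$q\ge\lfloor M/\nu\rfloor\,(3/4-q)\,\gamma^\nu T^{-d\psi(u)}.$$

Either $q\ge1/4$, or this inequality gives $q\ge\kappa T^{\theta-d\psi(u)}$. In both cases $q\ge\kappa T^{-\chi(u)}$, by (13).

Each repetition thus ends in $S_{u-1}$ with conditional probability at least $\kappa T^{-\chi(u)}$. All $\lceil\ell T^{\chi(u)}\rceil$ repetitions fail with probability at most $e^{-\kappa\ell}$, as claimed.

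*Step 3: the error.* Write $u^*=c_{\rm opt}$, and let $t$ lie in stage $\sigma$.

Suppose first that $u^*\ge u_0$. All modes then act identically on the instance. Put $D=\lceil\ell T^{d\psi(u^*+1)}\rceil$, which does not exceed the length of the stage. If at least $D$ steps of the stage precede time $t$, then (15), (F1) and (13) give

$$e_t\le e^{-\kappa\ell}+DT^{-\psi(u^*)}=O(\ell T^{-\alpha}).$$

Otherwise, apply this bound at the end of stage $\sigma-1$. Then add the probability of leaving $G$ in the fewer than $D$ steps since then. The result is again $O(\ell T^{-\alpha})$.

Suppose next that $u^*<u_0$. The schedule is a sequence of copies of $W_{u^*+1}$, and consecutive copies are separated by at most $u^*$ loops $V_z$. The last copy completed by time $t$ belongs to stage $\sigma$ or $\sigma-1$. By Step 2, it ends in $G$ except with probability $o(1/T)$.

From then until time $t$, the set $G$ can be left only during the loops $V_z$ that follow this copy. If $u^*=0$, there are none. Otherwise, (F1) bounds the probability of leaving by $O(MT^{-\psi(u^*)})=O(\ell T^{-\alpha})$.

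In both cases $e_t=O(\ell T^{-\alpha})$. By (14) and $h\alpha\le1$, this is $O(\ell^2t^{-\alpha})=O(t^{-\alpha}\ln^4t)$. □

## Appendix 6. Proof of Theorem 3.4

In the monotone case, set $\theta=1$. Suppose that $\alpha>\alpha_\theta$, and that $e_t=O(t^{-\alpha})$ on every instance of $\mathcal I(h,d)$ on $\Gamma(2d-1,1/4)$.

If $\theta=0$, put $\theta'=0$. Otherwise choose $0\le\theta'<\theta$ so close to $\theta$ that the left side of (6), evaluated at $(\alpha,\theta')$, exceeds one. Define $\psi$ and $\chi$ by (11), with the parameters $(\alpha,\theta')$. By (12),

$$\Sigma=\sum_{u=1}^h\chi(u)>1.$$

For $1\le u\le h+1$, let $w^u=(u,h+1,u,h+1,\dots,u,h+1)$, with $2d$ entries. Let $B_t(u)$ be the sum of the two escape weights obtained by placing $w^u$ on either arm.

For $1\le u\le h$, let $A_t(u)$ be the sum of the acceptance probabilities, at step $t$ and at the values $(u,h+1)$, of the $2d$ moves

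$$x_J\to x_{J+1},\qquad y_J\to y_{J+1},\qquad J=0,2,\dots,2d-2.$$

These quantities are well defined because the rule is local. An ascent along $w^u$ consists of $d$ of these moves, one of which comes first, together with moves that are not uphill. Hence (3) gives

$$B_t(h+1)\le4,\qquad B_t(u)\le2A_t(u)\Big(\sup_{r\ge t}A_r(u)\Big)^{d-1}\quad(1\le u\le h). \tag{16}$$

For $0\le u\le h$ and even $J$, consider the test instance with optimal value $u$, with $v=h+1$, and with profile $w^{u+1}$. It belongs to $\mathcal I(h,d)$. Indeed, every $x_m$ has $x_0$ as a neighbor, and every $y_m$ reaches $x_0$ with at most $d$ uphill moves. The same holds with the two arms interchanged.

Apply Lemma 3.1(i) to these finitely many instances and add the results. For $1\le u\le h$, all large $s$, and all $s'\ge s$,

$$\sum_{t=s}^{s'}A_t(u)\le Cs^{-\alpha}\Big(1+\sum_{t=s}^{s'}B_t(u+1)\Big). \tag{17}$$

Here and below, $C$ is a constant independent of $s$, $s'$ and $t$.

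*Step 1: bounds at single steps.* For every large $t$, there is an interval $I\subset[t/2,2t]$ of at least $t^{\theta'}/2$ steps on which $A_r(u)\ge A_t(u)$. For a monotone rule, take the steps in $[t/2,t]$. Otherwise, take the part of the inner loop containing $t$ that lies in $[t/2,2t]$, which has at least $\min\{M(t),t/2\}$ steps.

Suppose that $B_t(u+1)=O(t^{-d\psi(u+1)})$. By (16), this holds for $u=h$. Apply (17) to $I$ and divide by its length, to obtain

$$A_t(u)\le Ct^{-\alpha}\big(t^{-\theta'}+t^{-d\psi(u+1)}\big)=O(t^{-\psi(u)}). \tag{18}$$

Then (16) gives $B_t(u)=O(t^{-d\psi(u)})$. By downward induction, (18) holds for all $1\le u\le h$.

*Step 2: bounds on sums.* Let $Z_s(u)=\sum_{t=s}^{2s-1}B_t(u)$. In (16), bound the supremum by (18), and then bound the sum of the remaining factors by (17). For large $s$, this gives

$$Z_s(u)\le Cs^{-(d-1)\psi(u)}\sum_{t=s}^{2s-1}A_t(u)\le Cs^{-\chi(u)}\big(1+Z_s(u+1)\big).$$

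Since $Z_s(h+1)\le4s$ and $\chi(u)\ge\alpha$, iteration yields

$$Z_s(1)=O\big(s^{-\alpha}+s^{1-\Sigma}\big).$$

Summing over $s=1,2,4,\dots$ shows that $\sum_tB_t(1)<\infty$. By Lemma 3.1(ii), the rule does not converge on the test instance with optimal value $0$ and profile $w^1$. This instance belongs to $\mathcal I(h,d)$, which is a contradiction. □
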